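# A one-sample algorithm for the minimum cost λ-assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tokuyama and Nakano showed that a minimum cost assignment of $n$ points to $k\le n$ sites of prescribed sizes can be found in $O(kn+k^{3.5}n^{0.5})$ time with probability $1-3e^{-cn^{0.2}}$, for any constant $c$. We give a short proof that uses one random sample and one union bound. For arbitrary real weights and unit-cost arithmetic, our algorithm is always correct, needs $O(kn)$ space, and runs in $O(kn+k^3n^{0.5}\log^2 n)$ time with probability at least $1-e^{-n^{1/4}}$. This implies their theorem.

## 1 Introduction

A town has to place $n$ pupils in $k$ schools. School $i$ has $\lambda_i$ seats, every seat is to be filled, and sending pupil $u$ to school $i$ costs $\omega(u,i)$. The town wants the cheapest placement. We are interested in the case where schools are far fewer than pupils.

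Formally, let $A=\{1,\dots,n\}$ be a set of *points* and $B=\{1,\dots,k\}$ a set of *sites*, with $2\le k\le n$. The weights $\omega(u,i)$ are arbitrary real numbers.

**Definition 1.** An *assignment* of $U\subseteq A$ is a map $a:U\to B$. Its *cost* is $\sum_{u\in U}\omega(u,a(u))$, and the *load* of site $i$ is $|a^{-1}(i)|$.

**Definition 2.** A *capacity vector* $\mu$ consists of $k$ nonnegative integers with sum $n$. A *$\mu$-assignment* is an assignment of $A$ with loads $\mu_1,\dots,\mu_k$.

**Problem 1.** Given $\omega$ and a capacity vector $\lambda$, find a $\lambda$-assignment of minimum cost.

We charge unit time for adding, subtracting or comparing reals, for operations on $O(\log n)$-bit integers, and for drawing a uniform random integer from a range of size at most $n$. Logarithms are to base 2.

Minimum cost flow methods solve Problem 1 in $O(kn^2+n^2\log n)$ time [FT]. The main theorem of Tokuyama and Nakano [TN1, Theorem 3] gives $O(kn+k^{3.5}n^{0.5})$ time with probability $1-3e^{-cn^{0.2}}$, and $O(kn)$ space. They first describe a simple scheme: solve the problem on a sample, extend the solution to all points, and repair the overloaded sites. To reach the theorem, they replace this scheme by one with about $\log\log n$ phases. Its analysis uses a reduction to equal capacities, an estimate of a $k$-fold integral, and a lemma on the growth of the phases whose proof is omitted there.

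We show that the simple scheme is enough, once the repairs are made with Dijkstra's algorithm. The probabilistic analysis rests on one observation. The optimal assignment for a given vector of loads can be fixed *before* the sample is drawn, and there are at most $(n+1)^k$ such vectors. For each of them, a single set of points measures the total overload, so Hoeffding's inequality and a union bound finish the argument. The result is $O(kn+k^3n^{0.5}\log^2n)$ time with probability at least $1-e^{-n^{1/4}}$ (Theorem 1), from which the theorem of [TN1] follows (Corollary 1). Table 1 compares the algorithms.

| algorithm | phases | time | guarantee |
|---|---|---|---|
| [TN1], first | one | $O(kn+k^{10/3}n^{2/3})$ | in expectation |
| [TN1], second | about $\log\log n$ | $O(kn+k^{3.5}n^{0.5})$ | probability $1-3e^{-cn^{0.2}}$ |
| this paper | one | $O(kn+k^3n^{0.5}\log^2n)$ | probability $1-e^{-n^{1/4}}$ |

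Table 1: Randomized algorithms for Problem 1

The ingredients have earlier sources. Splitters come from [NT], and the sampling scheme and the heaps of Section 2 come from [TN1]. Using Dijkstra's algorithm with potentials is due to Edmonds and Karp [EK] and Tomizawa [To]. That a nondegenerate splitting is determined by its loads is known from [NT] and, in tropical language, from [DJS, Theorem 2.9]. Learning dual prices from a sample, with a union bound over prices and a perturbation against ties, is the method of [DH] and [AWY] for approximate online allocation; see also [HMRRV]. Our contribution is to combine these ideas into a brief analysis of an exact algorithm.

The journal version [TN2] of [TN1] states the bound $O(kn+k^{2.5}n^{0.5}\log^{1.5}n)$, which is better than ours for large $k$ and which we do not claim. We quote that bound from memory and have not been able to consult its proof.

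Our proofs use no result of these papers. They rely only on binary heaps, Dijkstra's algorithm [CLR], and Hoeffding's inequality.

## 2 Splitters and their updating

To limit ties, we perturb the weights symbolically, in the manner of [EM]:

$$w(u,i)=\omega(u,i)+\varepsilon\, u\, i .$$

Here $\varepsilon$ is a positive infinitesimal. A number $x+\varepsilon y$ is stored as the pair $(x,y)$, and pairs are compared lexicographically. We only add, subtract and compare these numbers, so the overhead is a constant factor. A $\lambda$-assignment that is optimal for $w$ is also optimal for $\omega$. From now on, costs refer to $w$.

Let $g=(g_1,\dots,g_k)$ be a vector of such numbers. A site $i$ is *best* for $u$ under $g$ if it minimizes $w(u,i)-g_i$. We call $g$ a *splitter* of an assignment if that assignment sends each of its points to a best site under $g$.

**Lemma 1.** *Let $g$ be a splitter of a $\mu$-assignment $a$. Then $a$ is a minimum cost $\mu$-assignment, and $g$ is a splitter of every minimum cost $\mu$-assignment.*

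*Proof.* The cost of any $\mu$-assignment $b$ equals

$$\sum_{u\in A}\bigl(w(u,b(u))-g_{b(u)}\bigr)+\sum_{i\in B}\mu_ig_i .$$

The second sum does not depend on $b$. The choice $b=a$ minimizes every term of the first sum. Hence $a$ is optimal, and every optimal $b$ also minimizes every term. ∎

**Lemma 2.** *Two assignments with a common splitter disagree on at most $\binom k2$ points of their common domain.*

*Proof.* If they send $u$ to different sites $i$ and $j$, then $w(u,i)-w(u,j)=g_i-g_j$. The coefficient of $\varepsilon$ on the left is $u(i-j)$, so each pair $\{i,j\}$ accounts for at most one point $u$. ∎

The *excess* of an assignment $a$ over integer bounds $\kappa_1,\dots,\kappa_k\ge0$ is $\sum_i\max\{0,|a^{-1}(i)|-\kappa_i\}$. We refer to the procedure in the next lemma as *balancing*.

**Lemma 3.** *Let $U\subseteq A$ and $\sum_i\kappa_i\ge|U|$. Given an assignment $a$ of $U$ with excess $D$ and a splitter $g$ of $a$, we can compute an assignment of $U$ with excess $0$, together with a splitter, in $O(kn+Dk^2\log n)$ time and $O(kn)$ space.*

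*Proof.* For all $i\ne j$, keep the points currently at site $i$ in a binary heap $Q(i,j)$, with keys $w(u,j)-w(u,i)$. The keys do not depend on $g$. Each point lies in $k-1$ heaps and keeps pointers to its entries. The heaps, stored as linked trees, are built in $O(kn)$ time and always occupy $O(kn)$ space. It suffices to lower a positive excess by one in $O(k^2\log n)$ time while maintaining a splitter.

Choose a site $s$ whose load exceeds $\kappa_s$, and a site $t$ whose load is below $\kappa_t$. The latter exists because $\sum_i\kappa_i\ge|U|$. For each nonempty site $i$ and each $j\neq i$, let $p(i,j)$ be a point of minimum key in $Q(i,j)$. Draw an arc $i\to j$ of length

$$\ell(i,j)=w(p(i,j),j)-w(p(i,j),i)+g_i-g_j .$$

These lengths are nonnegative since $g$ is a splitter, and $s$ has an arc to every other site. Dijkstra's algorithm therefore finds, in $O(k^2)$ time, the finite distances $d_j$ from $s$ and a simple shortest path $P$ from $s$ to $t$.

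Put $g'=g+d$. For every point $u$ at a site $i$ and every $j\ne i$,

$$\bigl(w(u,j)-g'_j\bigr)-\bigl(w(u,i)-g'_i\bigr)\ \ge\ \ell(i,j)+d_i-d_j\ \ge\ 0 .$$

So $g'$ is a splitter of the current assignment. Both inequalities are equalities when $i\to j$ is an arc of $P$ and $u=p(i,j)$. Thus we may simultaneously move $p(i,j)$ from $i$ to $j$ for all arcs of $P$, and $g'$ remains a splitter.

The load of $s$ falls by one, the load of $t$ rises by one, and the other loads are unchanged. Hence the excess falls by one. Fewer than $k$ points have moved, so the heaps are updated by $O(k^2)$ insertions and deletions, each taking $O(\log n)$ time. ∎

**Note 1.** The lengths along a path telescope, so $g'_j$ equals $g_s$ plus a sum of fewer than $k$ keys. Below we start from $g=0$ and make at most $2n$ updates. The coefficients of $\varepsilon$ therefore have $O(\log n)$ bits.

## 3 A one-sample randomized algorithm

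The algorithm has one parameter, the sample size $m$, with $1\le m\le n$. Ties between best sites are broken arbitrarily.

**Algorithm 1;**

1: Choose an $m$-element set $R\subseteq A$ uniformly at random;

2: Send each point of $R$ to a best site under the zero vector, and balance with the bounds $\lceil m\lambda_i/n\rceil$, obtaining an assignment $b$ of $R$ and a splitter $g$;

3: Send each point of $A$ to a best site under $g$, obtaining an assignment $a$;

4: Balance $a$ with the bounds $\lambda_i$, starting from $g$, and output the result;

**end**

Let $D$ denote the excess of $a$ over $\lambda$ after Step 3.

**Proposition 1.** *Algorithm 1 always solves Problem 1. It takes $O(kn+(m+D)k^2\log n)$ time and $O(kn)$ space.*

*Proof.* The bounds in Step 2 sum to at least $m$, and the initial excess there is at most $m$. So Lemma 3 applies to Steps 2 and 4 and gives the stated complexity. Steps 1 and 3 take $O(kn)$ time. The output has loads at most $\lambda_i$, and these loads sum to $n$. It is thus a $\lambda$-assignment with a splitter, and it is optimal by Lemma 1. ∎

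It remains to bound $D$. We use Hoeffding's inequality for sampling without replacement [Ho, Theorems 1 and 4]: for every fixed $X\subseteq A$ and $r>0$,

$$\Pr\Bigl(|R\cap X|\le \frac mn|X|-r\Bigr)\le e^{-2r^2/m}. \tag{3.1}$$

We cannot take $X$ to be the set of points that $a$ sends to overloaded sites, because $a$ depends on $R$. Instead we use a substitute from a list prepared in advance.

**Proposition 2.** *If $m\ge k\sqrt n$, then $\Pr(D\ge 2m)\le(n+1)^ke^{-2m^3/n^2}$.*

*Proof.* For each capacity vector $\mu$, fix a minimum cost $\mu$-assignment $a_\mu$, and let

$$J_\mu=\{i:\mu_i>\lambda_i\},\qquad X_\mu=a_\mu^{-1}(J_\mu).$$

There are at most $(n+1)^k$ sets $X_\mu$, and none depends on $R$. By (3.1) with $r=m^2/n$, except with probability at most $(n+1)^ke^{-2m^3/n^2}$ we have

$$|R\cap X_\mu|>\frac mn|X_\mu|-\frac{m^2}{n}\qquad\text{for all }\mu. \tag{3.2}$$

We show that (3.2) implies $D<2m$. Take $\mu$ to be the vector of loads of $a$, and put $\Lambda=\sum_{i\in J_\mu}\lambda_i$. Then

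$$|X_\mu|=\sum_{i\in J_\mu}\mu_i=\Lambda+D .$$

By Lemma 1, the splitter $g$ of $a$ is also a splitter of $a_\mu$. By Lemma 2, $a_\mu$ and $b$ disagree on at most $\binom k2$ points of $R$. Since $b$ respects the bounds of Step 2,

$$|R\cap X_\mu|\le\sum_{i\in J_\mu}\Bigl\lceil\frac{m\lambda_i}{n}\Bigr\rceil+\binom k2\le\frac mn\Lambda+k^2\le\frac mn\Lambda+\frac{m^2}{n}.$$

Comparing this with (3.2) gives $\frac mnD<\frac{2m^2}{n}$, that is, $D<2m$. ∎

## 4 Choice of the sample size

We now set

$$m=\min\bigl\{n,\ \lceil n^{3/4}+k\sqrt n\,\log n\rceil\bigr\}.$$

**Theorem 1.** *For all real weights and all $2\le k\le n$, Algorithm 1 with this $m$ always solves Problem 1 in $O(kn)$ space. With probability at least $1-e^{-n^{1/4}}$, it runs in $O(kn+k^3n^{0.5}\log^2n)$ time.*

*Proof.* If $m=n$, then $D<2m$ holds trivially. Otherwise $m\ge k\sqrt n$, and the first two terms of the binomial expansion give

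$$m^3/n^2\ge n^{1/4}+3k\log n .$$

Since $(n+1)^k\le e^{2k\log n}$, Proposition 2 yields $\Pr(D\ge2m)\le e^{-n^{1/4}}$. When $D<2m$, Proposition 1 bounds the time by

$$O(kn+mk^2\log n)=O\bigl(kn+k^2n^{3/4}\log n+k^3n^{1/2}\log^2n\bigr).$$

The middle term is the geometric mean of the other two, so it can be dropped. ∎

**Corollary 1** ([TN1, Theorem 3]). *For any constant $c$, Problem 1 can be solved in $O(kn)$ space and, with probability at least $1-3e^{-cn^{0.2}}$, in $O(kn+k^{3.5}n^{0.5})$ time.*

*Proof.* We have $k^3n^{0.5}\log^2n=O(k^3n^{0.6})$, and

$$k^3n^{0.6}=(kn)^{0.2}\,(k^{3.5}n^{0.5})^{0.8}\le kn+k^{3.5}n^{0.5}.$$

If $n\ge c^{20}$, then $e^{-n^{1/4}}\le e^{-cn^{0.2}}$, and Theorem 1 applies. If $n<c^{20}$, then $k,m,D\le n$ and Proposition 1 bound the running time by a constant depending only on $c$. ∎

**Note 2.** The time bound of Theorem 1 also holds in expectation. The worst case is $O(k^2n\log n)$ by Proposition 1, and $e^{-n^{1/4}}k^2n\log n=O(kn)$ because $k\le n$.

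## 5 Concluding remarks

One sample and two calls to the same balancing procedure give the full theorem of [TN1], for arbitrary capacities and without a general position assumption. With probability at least $1-e^{-n^{1/4}}$, the running time is linear in the input size $kn$ for $k\le n^{1/4}/\log n$. The bound of [TN1] is linear for $k\le n^{1/5}$. The only property of the sample that we used is (3.2), so any deterministic method of finding a set $R$ with this property could replace Step 1.

## References

[AWY] Agrawal, S., Wang, Z., and Ye, Y., "A dynamic near-optimal algorithm for online linear programming," *Operations Research*, 62, pp.876–890, 2014.

[CLR] Cormen, T., Leiserson, C., and Rivest, R., *Introduction to Algorithms*, MIT Press, 1990.

[DH] Devanur, N. and Hayes, T., "The adwords problem: online keyword matching with budgeted bidders under random permutations," *Proc. 10th ACM Conference on Electronic Commerce*, pp.71–78, 2009.

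[DJS] Dochtermann, A., Joswig, M., and Sanyal, R., "Tropical types and associated cellular resolutions," arXiv:1001.0237, 2010.

[EK] Edmonds, J. and Karp, R., "Theoretical improvements in algorithmic efficiency for network flow problems," *J. ACM*, 19, pp.248–264, 1972.

[EM] Edelsbrunner, H. and Mücke, E., "Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms," *ACM Trans. Graphics*, 9, pp.66–104, 1990.

[FT] Fredman, M. and Tarjan, R., "Fibonacci heaps and their uses in improved network optimization algorithms," *J. ACM*, 34, pp.596–615, 1987.

[HMRRV] Hsu, J., Morgenstern, J., Rogers, R., Roth, A., and Vohra, R., "Do prices coordinate markets?," arXiv:1511.00925, 2016.

[Ho] Hoeffding, W., "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 58, pp.13–30, 1963.

[NT] Numata, K. and Tokuyama, T., "Splitting a configuration in a simplex," *Lecture Notes in Comput. Sci.*, 450, pp.429–438, 1990.

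[TN1] Tokuyama, T. and Nakano, J., "Geometric algorithms for a minimum cost assignment problem," *IPSJ SIG Notes, Algorithms*, 21-7, 1991.

[TN2] Tokuyama, T. and Nakano, J., "Geometric algorithms for the minimum cost assignment problem," *Random Structures and Algorithms*, 6, pp.393–406, 1995.

[To] Tomizawa, N., "On some techniques useful for solution of transportation network problems," *Networks*, 1, pp.173–194, 1971.
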